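# The Exact Worst-Case Ratio of Stochastic Hybrid Learning for Two-Stage Programs with Network Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic hybrid learning algorithm (SHLA) places $N$ indivisible resources by adding linear corrections to a separable piecewise linear approximation of the recourse function. This paper determines what fraction of the optimal profit it is guaranteed to earn, as a stepsize-weighted long-run average. We assume network flows with integer capacities in both stages, nonnegative first-stage profit, free disposal in the second stage, and corrections based on the value of one additional resource. The worst-case ratio is then exactly $1/N-1/(4N^2)$, however the initial function with integer breakpoints is chosen. In particular, the published convergence theorem for network recourse does not hold. The loss arises because the learning process synchronizes the prices of substitutable locations. We also show that vanishing Gumbel noise in the first-stage profits raises the ratio to at least $1/2$ for every $N$, provided that the initial function has a breakpoint at every interior integer. The perturbed algorithm needs no projection, nonlinear term or rounding.

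Keywords: stochastic programming, piecewise linear approximation, network recourse, approximation ratio, matroid.

## 1. Introduction

A carrier has to position its containers before it learns where they are needed. A container placed at one port can often serve neighboring ports as well, so the value of a placement is not a sum over ports. Nevertheless, fleet management methods commonly approximate this value by a sum of piecewise linear functions, one for each port, and learn the slopes from sampled dual prices. The attraction is that every subproblem is a network flow problem and every trial placement is integer.

### *1.1. Motivation*

SHLA, introduced by Zhou et al. (2020), is perhaps the simplest method of this kind. It keeps the shape of its initial approximation and learns only a linear correction. Theorem 3 of that paper asserts convergence to an optimal solution for network recourse when the approximation has a breakpoint at every integer. The argument treats the slopes at different integer points as different, whereas adjacent breakpoints share a slope. Moreover, the optimum of such a program can be fractional, while the iterates are integer.

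We therefore ask: *what fraction of the optimal profit does SHLA actually earn?* One might expect a constant, because network recourse has diminishing returns and local optima of such functions are within a factor of two of the optimum. The answer is very different. In the worst case, a fleet of $N$ containers managed by SHLA earns slightly less than a single well-placed container. The weakness lies in how the first-stage problem resolves near-ties, and an arbitrarily small perturbation restores a constant factor.

### *1.2. Related literature*

We write the program in profit form:

$$V^*=\max_{x\in X}\ p(x)+f(x),\qquad f(x)=E_\omega f(x,\omega). \tag{1}$$

Here $x_i$ is the number of containers placed at port $i$, and $p(x)$ and $f(x,\omega)$ are the first- and second-stage profits. Three groups of studies are relevant.

The first group learns approximations of $f$. Cheung and Powell (2000) introduced the linear correction and proved convergence for strongly convex approximations of a cost function. Godfrey and Powell (2002) learned piecewise linear approximations for fleet management. Powell et al. (2004) proved convergence of such methods for separable objectives and reported good results on nonseparable ones. Li et al. (2017) obtained additive error bounds for a related update used to train quantized neural networks. We know of no multiplicative guarantee for SHLA on nonseparable problems.

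The second group treats integer placement as submodular maximization. The ratio $1-1/e$ is attainable by computing a fractional solution and rounding it (Shioura, 2009; Calinescu et al., 2011), and Epstein and Ma (2024) refine it for sparse transportation networks. No polynomial algorithm has a better constant in general unless P = NP (Feige, 1998). The ratio $1/2$ is known for local search (Fisher et al., 1978) and for projected gradient ascent on a continuous extension (Hassani et al., 2017). We do not improve the approximability of (1). Our subject is the quality of the integer solutions that the learning method itself produces.

The third group supplies tools. Comparing a leader with its predecessors, and stabilizing it by noise, go back to Hannan (1957) and Kalai and Vempala (2005). Golovin et al. (2014) use perturbed leaders inside a continuous greedy method, followed by rounding. The structural facts about network flows that we need are standard in discrete convex analysis (Murota, 2003).

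### *1.3. Contributions*

The results hold under the assumptions of Section 2.2. The ratios refer to stepsize-weighted long-run averages and require $p\ge0$.

1. SHLA earns at least the fraction $1/N-1/(4N^2)$ of $V^*$ almost surely (Theorem 1). The proof rests on an inequality for two independent placements.
2. This fraction is exact for every $N$ (Theorem 2). A single family of instances defeats all admissible initial functions, stepsizes and tie-breaking rules.
3. With unit granularity and vanishing Gumbel noise, the ratio is at least $1/2$ (Theorem 3). The proof rests on an inequality for random greedy bases of a matroid, which requires no negative correlation.

Section 2 describes the algorithm and proves the guarantee. Section 3 constructs the worst case, Section 4 analyzes the perturbed algorithm, and Section 5 concludes.

## 2. Description and performance guarantee of SHLA

### *2.1. Description of SHLA*

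We use the following notation.

| Symbol | Meaning |
|---|---|
| $a_k$ | stepsize at iteration $k$ |
| $h(x)=\sum_i h_i(x_i)$ | initial concave approximation |
| $\hat V^k(x)=h(x)+z^k\cdot x$ | approximation at iteration $k$ |
| $g_i(x,\omega)=f(x+e_i,\omega)-f(x,\omega)$ | value of one more container at port $i$ |
| $g(x)=E_\omega g(x,\omega)$ | expected marginal values |
| $\eta_k\ge0$ | noise level |

A standard Gumbel variable is minus the logarithm of an exponential variable with rate one.

---

**SHLA ($\eta_k=0$) and perturbed SHLA ($\eta_k>0$)**

**Step 1.** Set $k=1$ and $z^1=0$.

**Step 2.** Draw a vector $\xi^k$ of independent standard Gumbel variables. Find an integer maximizer $x^k$ of $p(x)+\eta_k\xi^k\cdot x+\hat V^k(x)$ over $X$.

**Step 3.** Choose a supergradient $q^k$ of $\hat V^k$ at $x^k$ such that $x^k$ maximizes $p(x)+(\eta_k\xi^k+q^k)\cdot x$ over $X$.

**Step 4.** Draw an independent scenario $\omega^k$ and let $g^k=g(x^k,\omega^k)$. Set $z^{k+1}=z^k+a_k(g^k-q^k)$, increase $k$, and return to Step 2.

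---

Figure 1: **Description of the two algorithms.**

The vector $q^k$ exists by the optimality condition for Step 2. For $\eta_k=0$ it is a slope satisfying the variational inequality (10) of Zhou et al. (2020).

Their algorithm permits any sampled dual price in Step 4. Some selection is needed, since every sufficiently large price is valid at an empty port. We use $g(x,\omega)$, which is the least valid price vector by Proposition 1 below.

Remaining ties may be broken in any nonanticipating way. Let $\mathcal H_k$ be the history before $\xi^k$ and $\omega^k$ are drawn. When $\eta_k=0$, it includes $x^k$ and $q^k$. We write $E_k=E[\,\cdot\mid\mathcal H_k]$, $\bar x^k=E_kx^k$ and $\bar g^k=E_kg^k$.

### *2.2. Performance analysis of SHLA*

We use the following assumptions.

(A.1) Both stages are network flow problems with finite integer capacities. In the first stage, nonnegative integer supplies totaling $N\ge1$ are delivered to $n$ ports. The set $X\ne\emptyset$ consists of the feasible delivery vectors $x\ge0$, and $p(x)$ is the maximum profit of delivering $x$. In the second stage, $f(x,\omega)$ is the maximum profit of a flow to a sink when port $i$ supplies *at most* $x_i$. Moreover, $f(0,\omega)=0$, and $f(e_i,\omega)$ is bounded uniformly in $\omega$.

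(A.2) Each $h_i:\mathbb R\to\mathbb R$ is concave and piecewise linear, with breakpoints contained in $\{1,\dots,N-1\}$.

(A.3) The stepsizes $a_k\in(0,1]$ are deterministic and nonincreasing, with $a_k\to0$ and $\sum_ka_k=\infty$.

Under (A.1) and (A.2), Step 2 is a network flow problem with an integer optimal solution. For real sequences, we write $u_k\lesssim u'_k$ if

$$\limsup_{T\to\infty}\frac{\sum_{k\le T}a_k(u_k-u_k')}{\sum_{k\le T}a_k}\le0\quad\text{almost surely}.$$

We write $u_k\simeq u_k'$ if this holds in both directions.

**Theorem 1.** *Under (A.1)–(A.3), the iterates of SHLA satisfy, for every $y\in X$,*

$$p(x^k)+Nf(x^k)\ \gtrsim\ p(y)+\Big(1-\frac1{4N}\Big)f(y). \tag{2}$$

*If $p\ge0$ on $X$, then*

$$p(x^k)+f(x^k)\ \gtrsim\ \Big(\frac1N-\frac1{4N^2}\Big)V^*.$$

#### *2.2.1. Properties of the recourse function and the iterates*

We first recall the standard properties of network recourse, with short justifications. Maxima and minima of vectors, written $\vee$ and $\wedge$, are componentwise.

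**Proposition 1.** *Fix $\omega$ and omit it from the notation.*

*(a) The function $f$ is concave and nondecreasing on $\mathbb R^n_+$. For each $y\ge0$ there is a random integer vector $Y$ with $\lfloor y\rfloor\le Y\le\lceil y\rceil$, $EY=y$ and $Ef(Y)=f(y)$.*

*(b) The function $f^*(\pi)=\max_{x\ge0}\{f(x)-\pi\cdot x\}$ is submodular on $\mathbb R^n_+$.*

*(c) At integer points $x$, the vector $g(x)$ is the least supergradient of $f$. It is nonnegative and nonincreasing in $x$, and $f(x)=f^*(g(x))+g(x)\cdot x$.*

*Proof.* Part (a) follows from the integrality of flow polytopes.

For (b), let arc $(s,t)$ have capacity $\kappa_{st}$ and profit $r_{st}$. By duality, $f^*(\pi)$ is the minimum of $\sum_{(s,t)}\kappa_{st}(r_{st}+\psi_t-\psi_s)^+$ over potentials $\psi$ that vanish at the sink and satisfy $\psi_i\le\pi_i$ at the ports. If $\psi,\psi'$ are optimal for $\pi,\pi'$, then $\psi\vee\psi'$ and $\psi\wedge\psi'$ are feasible for $\pi\vee\pi'$ and $\pi\wedge\pi'$. Convex functions of differences are submodular, which gives (b).

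For (c), the supergradients at $x$ are the minimizers of $f^*(\pi)+\pi\cdot x$ over $\pi\ge0$. By (b), they form a closed lattice whose least element is nonincreasing in $x$ (Topkis, 1978). The $i$th coordinate of that element is the right derivative of $f$ in direction $e_i$. By (a), this derivative equals $f(x+e_i)-f(x)$. □

Since $q^k-z^k$ is a supergradient of $h$, the vector $z^{k+1}$ is a convex combination of $z^k$ and a bounded vector. Hence $z^k$, $q^k$ and $g^k$ are bounded by deterministic constants. Below, $c$ denotes a constant that may depend on the instance and on $h$.

We use three rules for averages.

- **(R1)** If $u_k\to0$, then $u_k\simeq0$. If $u_k$ is bounded, then $u_{k+d}\simeq u_k$ for fixed $d$, because $\sum_k(a_k-a_{k+d})\le d$.
- **(R2)** Fix an integer $j$. If $u_k$ is $\mathcal H_{k+j+1}$-measurable with bounded second moments, then $u_k\simeq E_{k+j}u_k$. This follows from martingale convergence and Kronecker's lemma, since $\sum_ka_k^2/(a_1+\dots+a_k)^2<\infty$.
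- **(R3)** If $U_k$ is bounded and $U_{k+1}-U_k\le a_ku_k$, then $u_k\gtrsim0$.

The first lemma says that each placement is, on average, a best response to the prices observed shortly before it. It applies to both algorithms.

**Lemma 1.** *Assume (A.1)–(A.3), and let the deterministic sequence $\eta_k\ge0$ be nonincreasing with limit zero. For every $y\in X$ and $d\ge1$,*

$$p(x^k)+\frac1d\sum_{l=k}^{k+d-1}\bar g^l\cdot(\bar x^{k+d}-y)\ \gtrsim\ p(y)-\frac{c}{\sqrt d}, \tag{3}$$

*where $c$ does not depend on $d$.*

*Proof.* Define the convex function

$$W_k(z)=E_\xi\max_{x\in X}\{p(x)+h(x)+(z+\eta_k\xi)\cdot x\}-z\cdot y .$$

The vector $\bar x^k-y$ is a subgradient of $W_k$ at $z^k$. With $m=k+d$, it follows that

$$W_m(z^m)-W_k(z^k)\le(\bar x^m-y)\cdot(z^m-z^k)+c(\eta_k-\eta_m).$$

Sum over $k\le T$. The left side and the last term telescope to quantities bounded in $T$. In $z^m-z^k=\sum_{l=k}^{m-1}a_l(g^l-q^l)$, replacing each $a_l$ by $a_k$ changes the total by a bounded amount. Therefore

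$$\sum_{l=k}^{m-1}(g^l-q^l)\cdot(\bar x^m-y)\gtrsim0. \tag{4}$$

We next estimate the terms containing $q^l$. Step 3 at iteration $l$ gives

$$q^l\cdot(x^l-y)\ge p(y)-p(x^l)+\eta_l\xi^l\cdot(y-x^l).$$

The concavity of $\hat V^l$ and Step 2 at iteration $m$ give

$$\begin{aligned}q^l\cdot(x^m-x^l)&\ge\hat V^l(x^m)-\hat V^l(x^l)\\&\ge p(x^l)-p(x^m)+(\eta_m\xi^m+z^m-z^l)\cdot(x^l-x^m).\end{aligned}$$

Adding the two inequalities, we obtain

$$q^l\cdot(x^m-y)\ge p(y)-p(x^m)-2N\big(\eta_l\|\xi^l\|_\infty+\eta_m\|\xi^m\|_\infty+\|z^m-z^l\|_\infty\big).$$

For fixed $l-k$, rules (R1) and (R2) now yield

$$q^l\cdot(\bar x^m-y)\gtrsim p(y)-p(x^k). \tag{5}$$

Finally, let $D^l=g^l-\bar g^l$. By (R2), $D^l\cdot D^{l'}\simeq0$ for distinct fixed offsets $l-k$ and $l'-k$. Hence $\|\sum_{l=k}^{m-1}D^l\|^2\lesssim cd$, and the Cauchy–Schwarz inequality gives $\|\sum_{l=k}^{m-1}D^l\|\lesssim c\sqrt d$. Substituting this bound and (5) into (4) proves (3). □

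The second lemma is the source of the constant in Theorem 1. Roughly, if a placement often makes the containers of $y$ redundant, then two independent copies of it must overlap in value.

**Lemma 2.** *Let $x,x'$ be independent and identically distributed on a finite subset of $\mathbb Z^n_+$. For every $y\ge0$,*

$$N\,E[2f(x)-f(x+x')]+Eg(x)\cdot y\ \ge\ \Big(1-\frac1{4N}\Big)f(y). \tag{6}$$

*Proof.* It suffices to treat one scenario. The left side is affine in $y$, so by Proposition 1(a) we may take $y$ integer.

Write $y=e_{i_1}+\dots+e_{i_s}$ and let $u_j=g_{i_j}(e_{i_1}+\dots+e_{i_{j-1}})$. Then $\sum_ju_j=f(y)$. Because $g$ is nonincreasing, $f(\sum_{j\in J}e_{i_j})\ge\sum_{j\in J}u_j$ for every $J$. Consequently,

$$f^*(\pi)\ge\sum_j(u_j-\pi_{i_j})^+ . \tag{7}$$

Put $\pi=g(x)$ and $\pi'=g(x')$. Proposition 1(b) and (c) give

$$\begin{aligned}f(x+x')&\le f^*(\pi\wedge\pi')+(\pi\wedge\pi')\cdot(x+x')\\&\le f^*(\pi)+f^*(\pi')-f^*(\pi\vee\pi')+\pi\cdot x+\pi'\cdot x'\\&=f(x)+f(x')-f^*(\pi\vee\pi').\end{aligned}$$

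Let $F_j(t)=P(\pi_{i_j}\le t)$. By (7) and independence,

$$E[2f(x)-f(x+x')]\ge\sum_j\int_0^{u_j}F_j(t)^2\,dt.$$

We also have $Eg(x)\cdot y\ge\sum_j\int_0^{u_j}(1-F_j(t))\,dt$. The lemma follows from

$$NF^2+1-F=N\Big(F-\frac1{2N}\Big)^2+1-\frac1{4N}.\qquad\square$$

#### *2.2.2. Proof of Theorem 1*

Here $\bar x^k=x^k$ and $\bar g^k=g(x^k)$. A placement $x^m$ consists of $N$ containers, and adding any one of them to $x^l$ gains at most $f(x^l+x^m)-f(x^l)$. Thus

$$g(x^l)\cdot x^m\le N[f(x^l+x^m)-f(x^l)].$$

We insert this in (3), multiply by $d$, and apply (R1):

$$d\,[p(x^k)-Nf(x^k)-g(x^k)\cdot y]+N\sum_{l=k}^{k+d-1}f(x^l+x^{k+d})\ \gtrsim\ d\,p(y)-c\sqrt d .$$

Fix $L\ge2$, sum over $d=1,\dots,L-1$, and divide by $\binom L2$. The terms involving two iterates become $N$ times the mean of $f(x^l+x^m)$ over the pairs $k\le l<m<k+L$.

Let $x,x'$ be drawn independently and uniformly from the list $x^k,\dots,x^{k+L-1}$, and let $\mathbb E$ denote expectation over these draws only. By symmetry, the mean over pairs is within $c/L$ of $\mathbb Ef(x+x')$. By (R1), $\mathbb Ef(x)\simeq f(x^k)$ and $\mathbb Eg(x)\cdot y\simeq g(x^k)\cdot y$. Hence

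$$p(x^k)+N\,\mathbb E[f(x+x')-f(x)]-\mathbb Eg(x)\cdot y\ \gtrsim\ p(y)-c/\sqrt L .$$

By Lemma 2, the left side is at most $p(x^k)+N\,\mathbb Ef(x)-(1-\frac1{4N})f(y)$. Letting $L\to\infty$ proves (2).

If $p\ge0$, take $y$ optimal. The left side of (2) is then at most $N(p(x^k)+f(x^k))$, and the right side is at least $(1-\frac1{4N})V^*$. ■

## 3. A worst-case instance for SHLA

**Theorem 2.** *For every $N\ge1$ and $\zeta>0$, there is an instance satisfying (A.1), with $p=0$, that has an integer solution of profit at least $N$ and the following property. For every initial function and stepsize sequence satisfying (A.2) and (A.3), and every tie-breaking rule, the iterates of SHLA satisfy*

$$f(x^k)\ \lesssim\ 1-\frac1{4N}+\zeta .$$

Together, Theorems 1 and 2 show that the worst-case ratio over instances with $p\ge0$ is exactly $1/N-1/(4N^2)$. This holds against both the continuous and the integer optimum. The ratio is $3/4$ for one container and $7/16$ for two. In particular, SHLA need not converge to an optimal solution, even with a breakpoint at every integer.

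### *3.1. Description of the instance*

Let $K$ be a large integer, and set

$$M=K^3,\qquad \varepsilon=\frac1{7N^3M^2},\qquad\theta=\frac1M+\varepsilon,\qquad\mu=\frac{(N+K)^2}{M}.$$

There are $N+K$ clusters of $N$ ports each. The first $N$ clusters are *major* and have value $v_A=1$. The other $K$ are *minor* and have value $v_A=v:=1-\frac1{2N}$. Any placement of the $N$ containers is feasible at zero cost.

A scenario consists of independent variables $\beta_A$, one for each cluster $A$, uniform on $\{1/M^2,2/M^2,\dots,M/M^2\}$. Write $x(A)=\sum_{i\in A}x_i$. For supplies totaling at most $N+1$, the recourse function is

$$f(x,\omega)=\sum_A\big[v_A\min\{x(A),1\}+\beta_Ax(A)\big]+\varepsilon\sum_i\min\{x_i,1\}. \tag{8}$$

This is network recourse with only the capacities random. The network has three layers.

1. Each port is joined to a node for its cluster by an arc of capacity one and profit $\varepsilon$, and by a parallel arc of capacity $N+1$ and profit zero.
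2. That node is joined to a second cluster node in the same way, with $v_A$ in place of $\varepsilon$.
3. The second node is joined to the sink by $M$ arcs, one for each possible profit $\beta_A$. One of them, chosen uniformly, has capacity $N+1$, and the others have capacity zero.

Placing one container in each major cluster earns at least $N$.

### *3.2. Properties of the slopes*

Call a port or cluster *stocked* if it holds a container. Let $I_A^k$ indicate that $A$ is stocked at iteration $k$. Let $\sigma_i^k$ be the slope of the $i$th term of $\hat V^k$ on $[0,1]$, and let $\nu_k=\max_iq_i^k$.

By Step 3, a stocked port has $q_i^k=\nu_k\le\sigma_i^k$. An empty port has $q_i^k=\sigma_i^k\le\nu_k$. Thus, for $i\in A$,

$$\sigma_i^{k+1}=\sigma_i^k-a_k\min\{\sigma_i^k,\nu_k\}+a_k\big[v_A(1-I_A^k)+\beta_A^k+\varepsilon\mathbf 1\{x_i^k=0\}\big]. \tag{9}$$

The map $\sigma\mapsto\sigma-a_k\min\{\sigma,\nu_k\}$ is nondecreasing and 1-Lipschitz.

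Let $S_A^k=\max_{i\in A}\sigma_i^k$, and let $J_k$ indicate that at least two clusters are stocked. The next lemma shows that the fleet nearly always moves as one herd.

**Lemma 3.** $J_k\lesssim\mu$.

*Proof.* Fix a cluster $A$. Let $R_k$ be the range of its slopes $\sigma_i^k$, and put

$$P_k=\Big(\sum_{\{i,j\}\subseteq A}(\sigma_i^k-\sigma_j^k)^2\Big)^{1/2},\qquad r_k=N^3\varepsilon a_k .$$

Then $R_k\le P_k\le NR_k$. Call $A$ *split* if it contains both stocked and empty ports.

By (9), the distance between the slopes of two stocked ports of $A$, or of two empty ones, does not increase. Hence $P_{k+1}\le P_k$ if $A$ is not split.

Suppose that $i\in A$ is stocked and $j\in A$ is empty. Their difference $\Delta=\sigma_i^k-\sigma_j^k\ge0$ becomes $\Delta'-\varepsilon a_k$ for some $\Delta'\in[0,\Delta]$. The square of the new difference is at most $\Delta^2-2\varepsilon a_k\Delta+2\varepsilon^2a_k^2$. There are at most $N^2/4$ such pairs, and one of them has $\Delta=R_k$. Therefore, when $A$ is split,

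$$P_{k+1}^2\le P_k^2-\frac{2\varepsilon a_k}{N}P_k+N^2\varepsilon^2a_k^2 .$$

If $P_k\ge r_k$, this gives $P_{k+1}\le P_k-\varepsilon a_k/(2N)$. If $P_k<r_k$, it gives $P_{k+1}\le2r_k$.

It follows that $\max\{P_k,2r_k\}$ is nonincreasing. It falls by at least $\varepsilon a_k/(2N)$ whenever $A$ is split and $P_k\ge3r_k$. The stepsizes of such iterations thus have a finite sum, and we may disregard them for all clusters.

Now suppose that two clusters $A$ and $A'$ are stocked. Each holds at most $N-1$ containers, so each is split, and $\nu_k$ lies within the range of its slopes. Both ranges are below $3r_k$, so

$$|S_A^k-S_{A'}^k|\le3r_k . \tag{10}$$

Given $\mathcal H_{k-1}$ and $\beta_{A'}^{k-1}$, the difference $S_A^k-S_{A'}^k$ is a constant plus $a_{k-1}\beta_A^{k-1}$. Its $M$ equally likely values have spacing $a_{k-1}/M^2=7r_{k-1}>6r_k$. Hence (10) has conditional probability at most $1/M$. We sum over pairs of clusters and apply (R2). □

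### *3.3. Proof of Theorem 2*

It remains to bound how often the herd visits a major cluster. By (9), there are numbers $\theta_A^k\in[0,\theta]$ such that

$$S_A^{k+1}-S_A^k=a_k\big[v_A(1-I_A^k)-\min\{S_A^k,\nu_k\}+\theta_A^k\big]. \tag{11}$$

The slopes are bounded, so (R3), applied with both signs, gives

$$v_A(1-I_A^k)+\theta_A^k\simeq\min\{S_A^k,\nu_k\}. \tag{12}$$

At most $N$ clusters are stocked at any time. Averaging (12) over the minor clusters yields

$$\nu_k\gtrsim v-N/K. \tag{13}$$

Fix a major cluster $A$. Put

$$w_k=(\nu_k-S_A^k)^+,\qquad G_k=\max_i\sigma_i^k-S_A^k .$$

The largest slope is at least $\nu_k$, so $0\le w_k\le G_k$. By (9), the largest slope increases by at most $a_k(1+\theta-\nu_k)$. Together with (11), this gives

$$G_{k+1}-G_k\le a_k(\theta+I_A^k-w_k).$$

If $A$ is the only stocked cluster, then $G_k=0$.

Let $\phi(G)=\sqrt{G^2+\theta^2}$. For $G\ge0$, we have $0\le\phi'(G)\le1$ and $\phi'(0)=0$. We also have $\phi'(G)w\ge w-\theta$ whenever $0\le w\le G$. Since $\phi''$ is bounded and $G_{k+1}-G_k=O(a_k)$,

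$$\phi(G_{k+1})-\phi(G_k)\le a_k\big(2\theta+J_k-w_k+O(a_k)\big).$$

By (R3) and Lemma 3, $w_k\lesssim2\theta+\mu$. Combining this with (12) and (13), we find

$$I_A^k\ \lesssim\ \frac1{2N}+\frac NK+3\theta+\mu .$$

Finally, (8) gives

$$f(x^k)\le v+\frac1{2N}\sum_{A\text{ major}}I_A^k+NJ_k+N\theta .$$

Therefore

$$f(x^k)\ \lesssim\ 1-\frac1{4N}+\frac12\Big(\frac NK+3\theta+\mu\Big)+N(\mu+\theta).$$

The last two terms depend only on $N$ and $K$, and they vanish as $K\to\infty$. ■

The herd visits each major cluster at most about a fraction $1/(2N)$ of the time, which is the equality case $F=1/(2N)$ in Lemma 2. The container model on which Zhou et al. (2020) tested SHLA has a second stage that separates by port. It therefore lacks the substitution between ports that drives this instance.

## 4. SHLA with vanishing perturbations

We add two assumptions. The first is the unit granularity condition of Zhou et al. (2020).

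(A.4) Each of $1,\dots,N-1$ is a breakpoint of every $h_i$.

(A.5) The noise levels $\eta_k>0$ are deterministic and nonincreasing, with $\eta_k\to0$, $\eta_{k+1}/\eta_k\to1$ and $a_k/\eta_k\to0$.

For example, $a_k=1/k$ and $\eta_k=1/\sqrt k$ are admissible.

**Theorem 3.** *Under (A.1)–(A.5), the iterates of perturbed SHLA satisfy*

$$p(x^k)+2f(x^k)\ \gtrsim\ V^*. \tag{14}$$

*The coefficient $2$ cannot be replaced by a smaller constant. If $p\ge0$ on $X$, then $p(x^k)+f(x^k)\gtrsim V^*/2$.*

### *4.1. Properties of the perturbed first stage*

Let $\mathcal F(z)$ be the set of integer maximizers of $p(x)+h(x)+z\cdot x$ over $X$. Unit granularity makes every tie in this problem a matroid.

**Lemma 4.** *Assume (A.1), (A.2) and (A.4).*

*(a) For each $z$, there are $b\in\mathbb Z^n_+$ and a matroid on the ports such that $\mathcal F(z)=\{b+\mathbf 1_B: B\text{ is a basis}\}$.*

*(b) There is $\rho>0$ with the following property. For every $z$, there is $z_0$ such that $\mathcal F(z')\subseteq\mathcal F(z_0)$ whenever $\|z'-z\|_\infty\le\rho$.*

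*Proof.* (a) Let $x,x'\in\mathcal F(z)$. The concave objective is constant on the segment between them, so each $h_i$ is affine between $x_i$ and $x_i'$. By (A.4), $|x_i-x_i'|\le1$. Thus all members of $\mathcal F(z)$ have the form $b+\mathbf 1_B$ for a common $b$.

Suppose that $x_i>x_i'$. Decompose the difference of two optimal integer flows conformally into unit paths and cycles. One path joins $i$ to a port $j$ with $x_j<x_j'$. Exchanging it between the two flows gives feasible flows that deliver $x-e_i+e_j$ and $x'+e_i-e_j$. Their total objective is unchanged, so both are optimal. This is the basis exchange axiom.

(b) For each integer $x\in X$, the set $Z_x=\{z:x\in\mathcal F(z)\}$ is a polyhedron. Consider a family of nonempty sets $Z_x$ with empty intersection. Then $\inf_z\max_x\operatorname{dist}_\infty(z,Z_x)$ is positive, because it is the attained value of a linear program.

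There are finitely many such families, so we may choose $\rho$ below all of these values. For any $z$, the sets $Z_x$ within distance $\rho$ of $z$ then have a common point $z_0$. □

The next lemma is the key step. Elements of a random greedy basis can be positively correlated, even for spanning trees (Lyons et al., 2006). We use memorylessness in place of negative correlation.

**Lemma 5.** *Give the elements of a matroid on the ports independent exponential clocks with arbitrary positive rates. Let $B$ be the basis obtained by scanning the elements as their clocks ring and accepting each one that preserves independence. For $b\in\mathbb Z^n_+$ and $x=b+\mathbf 1_B$,*

$$Eg(x)\cdot Ex\le Ef(x). \tag{15}$$

*Proof.* Let $r$ be the rank, let $B_t$ consist of the first $t$ accepted elements, and let $\alpha_i=P(i\in B)$. With clocks $\tau_j$, element $i$ is accepted exactly when it is outside the span of $\{j:\tau_j<\tau_i\}$.

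When the $t$th element is accepted, no element outside the span of $B_t$ has rung. By memorylessness, the remainder of the process can be generated with fresh clocks $\tau_j'$ having the original rates. Element $i$ is then accepted later exactly when it is outside the span of $B_t\cup\{j:\tau_j'<\tau_i'\}$. Adding $B_t$ can only enlarge a span, so

$$P(i\in B\setminus B_t\mid B_0,\dots,B_t)\le\alpha_i . \tag{16}$$

Fix $i$ and let $\gamma_t=g_i(b+\mathbf 1_{B_t})$, which is nonincreasing in $t$. Define $\Gamma_i=\gamma_{t-1}$ if $i$ is the $t$th accepted element, and $\Gamma_i=0$ if $i\notin B$. Then $\sum_i\Gamma_i=f(x)-f(b)$, and

$$\Gamma_i=\gamma_0\mathbf 1\{i\in B\}-\sum_{t=1}^r(\gamma_{t-1}-\gamma_t)\mathbf 1\{i\in B\setminus B_t\}.$$

Each difference $\gamma_{t-1}-\gamma_t$ is nonnegative and is determined by $B_0,\dots,B_t$. Thus (16) gives

$$E\Gamma_i\ge\alpha_i\gamma_0-\alpha_iE(\gamma_0-\gamma_r)=\alpha_iEg_i(x).$$

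Summing over $i$, we obtain $Eg(x)\cdot\alpha\le Ef(x)-f(b)$. Also, $g(x)\cdot b\le g(b)\cdot b\le f(b)$, where the second inequality holds because $g(b)$ is a supergradient and $f(0)=0$. Since $Ex=b+\alpha$, adding the two bounds proves (15). □

### *4.2. Proof of Theorem 3*

*The guarantee.* For almost every $z$, the set $\mathcal F(z)$ is a single point. Hence $\bar x^k$ is the integral of a fixed bounded function against the law of $z^k+\eta_k\xi$.

By (A.5), $(z^{k+1}-z^k)/\eta_k\to0$ and $\eta_{k+1}/\eta_k\to1$. The Gumbel density is continuous, so by Scheffé's lemma the total variation distance between consecutive laws tends to zero. Therefore $\bar x^{k+1}-\bar x^k\to0$.

We may thus replace $\bar x^{k+d}$ by $\bar x^l$ in (3). Applying (R1) and letting $d\to\infty$, we obtain

$$p(x^k)+\bar g^k\cdot(\bar x^k-y)\ \gtrsim\ p(y)\qquad\text{for every }y\in X. \tag{17}$$

Condition on $\mathcal H_k$ and apply Lemma 4(b) with $z=z^k$. On $\mathcal F(z_0)$, the function $p(x)+h(x)+z_0\cdot x$ is constant. Hence, if $\eta_k\|\xi^k\|_\infty\le\rho$, the iterate $x^k$ maximizes $(z^k-z_0+\eta_k\xi^k)\cdot x$ over $\mathcal F(z_0)$.

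Write the $i$th coefficient as $-\eta_k\ln\tau_i$. The variables $\tau_i$ are independent and exponential, with rates $\exp((z_i^k-z_{0,i})/\eta_k)$. By Lemma 4(a) and the optimality of the greedy algorithm for matroids, $x^k$ agrees with the vector $x$ of Lemma 5 outside an event of probability $P(\eta_k\|\xi\|_\infty>\rho)$. This probability tends to zero, so

$$\bar g^k\cdot\bar x^k\le E_kf(x^k)+o(1).$$

By Proposition 1(c), $f(y)\le f(x^k)+g(x^k)\cdot y$. Therefore $\bar g^k\cdot y\ge f(y)-E_kf(x^k)$. We substitute both bounds in (17), take $y$ optimal, and apply (R2). This proves (14). If $p\ge0$, then $p+2f\le2(p+f)$, which gives the ratio $1/2$.

*Sharpness of the coefficient.* Take one container and two ports, with $p(x)=(1-\lambda)x_2$ and $f(x)=\min\{x_1,1\}$ for some $\lambda\in(0,1)$. Then $V^*=1$.

Let $t_k=\bar x_1^k$, so that $\bar g^k=(1-t_k,0)$. With $y=(\lambda,1-\lambda)$, inequality (17) and rule (R2) give $(t_k-\lambda)^2\lesssim0$. Hence $t_k\simeq\lambda$, and for any constant $\kappa$,

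$$p(x^k)+\kappa f(x^k)\simeq(1-\lambda)^2+\kappa\lambda .$$

If $\kappa<2$, this is below $V^*$ for small $\lambda$. ■

Neither unit granularity nor the noise can simply be omitted. Theorem 2 shows that unit granularity fails without noise. Conversely, take $N$ ports with one unit of demand each and free placement. If $h$ is linear, the perturbed algorithm almost surely puts the whole fleet at one port and earns only $V^*/N$.

## 5. Conclusion

For network recourse with free disposal, nonnegative first-stage profit and least dual prices, the worst-case long-run ratio of SHLA is exactly $1/N-1/(4N^2)$. Finer integer breakpoints do not improve it, because the learning process brings the slopes of substitutable ports together until the fleet moves as a herd. With unit granularity, vanishing Gumbel noise raises the ratio to at least $1/2$ and leaves every subproblem a network flow problem.

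Two questions remain. First, Theorem 2 concerns average performance and does not exclude occasional good iterates, so the quality of the best iterate is open. Second, although the coefficient in (14) is sharp, we have not shown that $1/2$ is the exact ratio of the perturbed algorithm. It would be interesting to know whether that algorithm attains $1-1/e$.
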